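\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

\title{Certifying spectral measures of self-adjoint operators}
\author{Claude}
\date{Autonomous unpublished manuscript}

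\begin{document}
\maketitle

\begin{abstract}
Let $\cL$ be a self-adjoint operator and let $\cV$ be any finite-dimensional subspace of its domain that contains a unit vector $f$. We determine how accurately the rectangular truncation $\cL|_{\cV}$ fixes the spectral measure of $f$ when nothing else is known about $\cL$. The best bounds for the measure of an interval are given exactly by semidefinite programs, which extends the Chebyshev--Markov--Stieltjes inequalities from Krylov spaces to arbitrary trial spaces. Our main results concern the global error. For samples of the Poisson-smoothed measure, spaced at least one smoothing length apart, the optimal $\ell^p$ error is equivalent to a worst-case approximation error of the resolvent in an energy norm, up to one logarithm that cannot be removed. Integrating over the smoothing parameter gives the optimal Wasserstein error up to a squared logarithm. A semidefinite program then certifies the Ritz measure to nearly that accuracy. We also prove a closed-form Wasserstein bound with no smoothing parameter. All constants are absolute, and no regularity of the measure is assumed.
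\end{abstract}

\section{Introduction}\label{sec:intro}
Any computation with an infinite-dimensional operator uses only a finite amount of information about it. For eigenvalues there is a simple test of whether that information is enough, because the residual of an approximate eigenpair bounds the distance to the spectrum~\cite{CRH}. For spectral measures the question is harder. The error is spread over all energies and all scales, and it depends on parts of the operator that the computation has not seen.

Colbrook, Horning, and Townsend~\cite{CHT} approximate the spectral measure $\mu_f$ of a self-adjoint operator $\cL$ by solving shifted equations at a distance $\epsilon$ from the real axis. They bound the smoothing error under local regularity assumptions and control each solve a posteriori. They also observe that the discretization must grow as $\epsilon$ shrinks, which they call a numerical balancing act. This leaves open how much a given discretization can deliver, by their method or by any other.

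We study this question for all methods that have the following information:
\begin{enumerate}
\item A subspace $\cV$ of the domain of $\cL$, of finite dimension $N$, with $f\in\cV$.
\item The inner products between the vectors in $\cV$ and their images under $\cL$.
\end{enumerate}
This is the information in the rectangular truncations of~\cite[\S6.3]{CHT}. The space $\cV$ can also be the span of $f$ and any inexact solutions of shifted equations. We assume nothing further about $\cL$. Throughout, \emph{optimal} refers to the worst case over all self-adjoint operators that share the given truncation.

We first find the exact range of $\int\phi\,d\mu_f$ for bounded $\phi$, and reduce the case of intervals to a semidefinite program (Theorems~\ref{thm:dual} and~\ref{thm:lmi}). Such bounds do not determine the global error, since different operators are extremal at different energies. Adding up the sharp pointwise bounds can overestimate the Wasserstein error by a factor of order $\sqrt N$ (see section~\ref{sec:ex1}).

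Our main result identifies the quantity that does govern the global error. For an operator $\cL'$ with the same truncation as $\cL$, let
\[
d_{\cL'}(z)=\min_{v\in\cV}\big\|\,|\cL'-z|^{1/2}\big((\cL'-z)^{-1}f-v\big)\big\|,
\qquad
\cI=\sup_{\cL'}\int_{\im z>0}d_{\cL'}(z)\,d_{\cL'}(\bar z)\,dA(z),
\]
where $dA$ is area measure. Let $\Delta$ be the Wasserstein diameter of the set of possible spectral measures, and let $\sigma$ be their common standard deviation. Theorem~\ref{thm:wass} states that
\[
\tfrac{\pi}{2}\,\Delta\le\cI\le C\,\Delta\log^2(e+\sigma/\Delta).
\]
It follows from a version for each fixed smoothing parameter, which is sharp including its logarithm (Theorem~\ref{thm:samples}). The diameter $\Delta$ is the maximum of a convex function. In contrast, $\cI$ is the maximum of a concave one, so convex optimization gives an a posteriori error bound that is nearly optimal for every individual truncation (Theorem~\ref{thm:sdp}). We also give a cheaper bound in closed form (Theorem~\ref{thm:closed}). When $\cV$ contains no exact eigenvector, it controls the total spectral pollution of the square truncation (Corollary~\ref{cor:pollution}).

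Section~\ref{sec:setup} describes the measures that are consistent with a truncation, and section~\ref{sec:earlier} reviews earlier work. We treat a single integral in section~\ref{sec:sharp} and the global error in section~\ref{sec:global}. Section~\ref{sec:practice} turns the results into computable bounds, section~\ref{sec:examples} gives examples, and section~\ref{sec:conclusions} lists limitations. The two longer proofs are in Appendix~\ref{sec:appendix}. The letters $c$ and $C$ denote positive absolute constants.

\section{The spectral measures consistent with a truncation}\label{sec:setup}
Let $\cL$ be self-adjoint on a Hilbert space $\mathcal H$, with spectrum $\Lambda(\cL)$, projection-valued measure $\mathcal E_{\cL}$, and resolvent $\cR_{\cL}(z)=(\cL-z)^{-1}$. The spectral measure of a unit vector $f$ is $\mu_f=\ip{\mathcal E_{\cL}(\cdot)f}{f}$. For a probability measure $\mu$ on $\R$, we write
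\[
F_\mu(x)=\mu((-\infty,x]),\qquad G_\mu(z)=\int\frac{d\mu(\lambda)}{\lambda-z},\qquad \mu^\epsilon(x)=\frac1\pi\im G_\mu(x+i\epsilon).
\]
The Wasserstein distance is $W_1(\mu,\nu)=\int|F_\mu-F_\nu|\,dx$. It is also the supremum of $\int\phi\,d(\mu-\nu)$ over bounded $1$-Lipschitz functions $\phi$.

Fix a subspace $\cV\subset\mathcal D(\cL)$ of dimension $N$ with $f\in\cV$. The space $\cW=\cV+\cL\cV$ has dimension at most $2N$. The shifted rectangular truncation is
\[
T(z):\cV\to\cW,\qquad T(z)v=(\cL-z)v,
\]
and we set $\cN_\lambda=\ker T(\lambda)^*\subset\cW$ for $\lambda\in\R$. We write $X\succeq0$ when $X$ is Hermitian and positive semidefinite.

\begin{definition}[Completion]
A completion is a self-adjoint operator $\cL'$, on a Hilbert space containing $\cW$, such that $\cV\subset\mathcal D(\cL')$ and $\cL'v=\cL v$ for all $v\in\cV$. We denote by $\cM$ the set of spectral measures of $f$ over all completions, and put
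\[
\Delta=\sup_{\mu,\nu\in\cM}W_1(\mu,\nu).
\]
\end{definition}

Every measure in $\cM$ has mean $\lambda_0=\ip{\cL f}{f}$ and standard deviation $\sigma=\|(\cL-\lambda_0)f\|$, so $\Delta\le2\sigma$. A method that sees only the truncation cannot distinguish between completions. Whatever measure it returns, a valid bound on its Wasserstein error is therefore at least $\Delta/2$.

Completions can be described through matrix-valued measures. Let $\Sigma$ be a finite Borel measure on $\R$ whose values are positive semidefinite operators on $\cW$. Write $\Sigma(d\lambda)=M(\lambda)\,\tau(d\lambda)$ with $\tau=\tr\Sigma$. We call $\Sigma$ \emph{admissible} if
\[
\Sigma(\R)\preceq I\qquad\text{and}\qquad M(\lambda)T(\lambda)=0\quad\text{for $\tau$-almost every }\lambda.
\]
The second condition says that $M(\lambda)$ is a sum of matrices $\psi\psi^*$ with $\psi\in\cN_\lambda$. The next lemma is a form of Naimark's theory of self-adjoint extensions~\cite{AG}.

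\begin{lemma}\label{lem:complete}
\begin{enumerate}
\item[(i)] The compressions of $\mathcal E_{\cL'}$ to $\cW$, over all completions $\cL'$, are exactly the admissible measures with $\Sigma(\R)=I$. If such a $\Sigma$ has finite support, the completion can be taken to be a matrix.
\item[(ii)] If $\Sigma$ is admissible and $0<t<1$, there is an admissible $\Sigma'\succeq(1-t)\Sigma$ with $\Sigma'(\R)=I$.
\item[(iii)] If $\Sigma$ is admissible and $\ip{\Sigma(\R)f}{f}=1$, then $\ip{\Sigma(\cdot)f}{f}$ lies in the $W_1$-closure $\overline{\cM}$ of $\cM$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) For a completion, a bounded Borel set $\Omega$, and $v\in\cV$, we have $\mathcal E_{\cL'}(\Omega)\cL v=\int_\Omega\lambda\,d\mathcal E_{\cL'}(\lambda)v$. Projecting onto $\cW$ shows that the compression is admissible. Conversely, consider the $\cW$-valued functions $g$ with squared norm $\int\ip{Mg}{g}\,d\tau$, modulo null functions. The constants form an isometric copy of $\cW$. Since $T(\lambda)v$ is a null function, multiplication by $\lambda$ maps $v\in\cV$ to $\cL v$. It is therefore a completion, and its compression is $\Sigma$.

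(ii) The matrix $B=I-(1-t)\Sigma(\R)$ is positive definite. For $v,v'\in\cV$ we have $\ip{M\cL v}{v'}=\lambda\ip{Mv}{v'}=\ip{Mv}{\cL v'}$. Hence $\cL|_{\cV}$ is symmetric for the inner product $\ip{B\,\cdot}{\cdot}$, and it extends to an operator on $\cW$ that is self-adjoint for this inner product. Let $g_k$ be a $B$-orthonormal basis of eigenvectors, with eigenvalues $\kappa_k$, and put $\psi_k=Bg_k$. Then $\psi_k\in\cN_{\kappa_k}$ and $\sum_k\psi_k\psi_k^*=B$. Take $\Sigma'=(1-t)\Sigma+\sum_k\psi_k\psi_k^*\delta_{\kappa_k}$.

(iii) Let $\mu=\ip{\Sigma(\cdot)f}{f}$. By (i) and (ii), $\cM$ contains $\mu_t=(1-t)\mu+t\nu_t$ for some probability measure $\nu_t$. Since $\mu_t$ has variance $\sigma^2$ for every $t$, the second moments of $\mu$ and $\nu_t$ about $\lambda_0$ are at most $\sigma^2$ and $\sigma^2/t$. Thus $W_1(\mu_t,\mu)=tW_1(\nu_t,\mu)\le(\sqrt t+t)\sigma$, which tends to zero with $t$.
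\end{proof}

Let $(\theta_k,u_k)$ be the orthonormal eigenpairs of the square truncation $P_{\cV}\cL|_{\cV}$. Then $u_k\in\cN_{\theta_k}$, so Lemma~\ref{lem:complete}(iii) applies to $\sum_ku_ku_k^*\delta_{\theta_k}$. The \emph{Ritz measure} therefore satisfies
\begin{equation}\label{eq:ritz}
\mu_{\cV}:=\sum_{k=1}^N|\ip{f}{u_k}|^2\delta_{\theta_k}\in\overline{\cM},\qquad W_1(\mu_f,\mu_{\cV})\le\Delta.
\end{equation}
Its worst-case error is within a factor of two of the best possible, even if some Ritz values are spurious. The difficulty is to find out how large $\Delta$ is.

\section{Earlier error bounds}\label{sec:earlier}
Three lines of work are close to ours.

\subsection{Moment problems}
If $\cV$ is the Krylov space spanned by $f,\cL f,\dots,\cL^{N-1}f$, the truncation is equivalent to the moments of $\mu_f$ up to order $2N$. The Chebyshev--Markov--Stieltjes inequalities then give sharp bounds for $F_{\mu_f}(x)$~\cite{Akh,KN,GM}. Chen, Trogdon, and Ubaru~\cite{CTU} integrate bounds of this type to obtain a posteriori Wasserstein estimates for Lanczos quadrature. These arguments count zeros of scalar polynomials and do not apply to a general trial space. Karlsson and Georgiou~\cite{KG} study diameters of sets of spectra with given scalar moment data. Describing optimal errors by such diameters is standard in information-based complexity~\cite{TWW}.

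\subsection{Convex optimization}
Bounding one integral under moment constraints is a convex problem~\cite{BP}, and this has been used for smeared spectral functions in lattice field theory~\cite{Law}. Section~\ref{sec:sharp} applies the same duality to rectangular truncations. The cone used there is a dual form of the generalized Kalman--Yakubovich--Popov lemma~\cite{IH}. Duality alone does not give a Wasserstein bound, because the test function must then be optimized as well.

\subsection{Residual bounds}
Colbrook~\cite{Col} computes resolvents with error control from least-squares residuals. That paper and~\cite{CC} classify spectral problems by the number of limits they require, whereas we fix one discretization. The quadratic dependence of $\ip{\cR_{\cL}(z)f}{f}$ on residuals is classical~\cite{BR}. Bonilla Vargas~\cite{BV} recently bounded the error of a broadened Ritz spectral function in terms of the captured weight and the coupling across the boundary of the trial space. Second-order relative spectra~\cite{Dav,LS} use the same data as we do to locate points of $\Lambda(\cL)$. We know of no earlier computable bound on the global error that comes with a nearly matching lower bound for every trial space.

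\section{Sharp bounds for a single integral}\label{sec:sharp}
We begin with $\int\phi\,d\mu_f$ for a bounded real function $\phi$, such as an indicator function or a high-order kernel from~\cite{CHT}. After changing sign and adding a constant, it is enough to find upper bounds for $\phi\ge0$.

\begin{theorem}\label{thm:dual}
Let $\phi\ge0$ be a bounded Borel function. Then
\begin{equation}\label{eq:dual}
\sup_{\mu\in\cM}\int\phi\,d\mu=\min\Big\{\tr D:\ D\succeq0,\ \ \phi(\lambda)|\ip{f}{\psi}|^2\le\ip{D\psi}{\psi}\ \text{ for all }\lambda\in\R,\ \psi\in\cN_\lambda\Big\}.
\end{equation}
\end{theorem}
\begin{proof}
If $D$ is feasible and $\Sigma$ comes from a completion, then
\[
\int\phi\,\ip{Mf}{f}\,d\tau\le\int\tr(DM)\,d\tau=\tr D.
\]
For the converse, let $X\succeq0$. Define $g(X)$ as the supremum of $\sum_k\phi(\kappa_k)|\ip{f}{\psi_k}|^2$ over finite families with $\psi_k\in\cN_{\kappa_k}$ and $\sum_k\psi_k\psi_k^*\preceq X$. The function $g$ is concave and positively homogeneous, and $0\le g(X)\le\|\phi\|_\infty\ip{Xf}{f}$. It has a supergradient $D$ at the interior point $I$, so
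\[
g(X)\le g(I)+\tr D(X-I),\qquad X\succeq0.
\]
The choices $X=0$ and $X=2I$ give $\tr D=g(I)$. Thus $0\le g(X)\le\tr DX$ for all $X\succeq0$, and taking $X=\psi\psi^*$ shows that $D$ is feasible. By Lemma~\ref{lem:complete}(i) and (ii), $g(I)$ does not exceed the left side of~\eqref{eq:dual}.
\end{proof}

The constraint in~\eqref{eq:dual} says that, for each real $\lambda$, some residual $\sqrt{\phi(\lambda)}f-T(\lambda)v$ lies in the ellipsoid $\{D^{1/2}g:\|g\|\le1\}$. The best bound thus comes from shifted equations on the real axis whose residuals share one small ellipsoid. For a single point, the quantity $g(I)$ in the proof gives
\begin{equation}\label{eq:atom}
\sup_{\mu\in\cM}\mu(\{x\})=r(x)^2,\qquad r(z):=\min_{v\in\cV}\|f-T(z)v\|.
\end{equation}
The squared least-squares residual plays the role of the Christoffel function.

For intervals, the problem has a finite description. Let $J\ne\R$ be a closed interval with endpoints $-\infty\le a<b\le\infty$. Put $T_-=T(a)$ and $T_+=-T(b)$, except that an infinite endpoint is assigned the inclusion map $\iota:\cV\to\cW$. Define
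\[
\cC(J)=\{X\succeq0:\ T_-^*XT_+\succeq0\}.
\]

\begin{lemma}\label{lem:cone}
If $\Sigma$ is admissible and $\Omega\subset J$ is Borel, then $\Sigma(\Omega)\in\cC(J)$. Conversely, every $X\in\cC(J)$ is a finite sum of matrices $\psi\psi^*$, where either $\psi\in\cN_\lambda$ for some $\lambda\in J$, or $J$ is unbounded and $\psi\perp\cV$.
\end{lemma}
\begin{proof}
We have $T_-^*M(\lambda)T_+=(\lambda-a)(b-\lambda)\,\iota^*M(\lambda)\iota$, where a factor with an infinite endpoint is omitted. This proves the first claim.

For the converse, put $A_\pm=X^{1/2}(T_-\pm T_+)$. Then $A_-^*A_-\preceq A_+^*A_+$ and $A_+^*A_-$ is Hermitian. So $A_+v\mapsto A_-v$ is a well-defined symmetric contraction on a subspace of $\cW$. By a theorem of Krein~\cite{Kre,DKW}, every such map extends to a self-adjoint contraction on the whole space. Let $g_k$ be an orthonormal basis of its eigenvectors, with eigenvalues $\kappa_k\in[-1,1]$, and put $\psi_k=X^{1/2}g_k$. Then $X=\sum_k\psi_k\psi_k^*$ and
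\[
\psi_k^*\big((1-\kappa_k)T_--(1+\kappa_k)T_+\big)=0.
\]
The operator in brackets is a non-zero multiple either of $T(\lambda)$ with $\lambda\in J$ or, if $J$ is unbounded, of $\iota$.
\end{proof}

\begin{theorem}\label{thm:lmi}
Let $\Omega$ be a finite union of disjoint closed intervals $J_k$ as above. Then
\[
\sup_{\mu\in\cM}\mu(\Omega)=\max\Big\{\sum_k\ip{X_kf}{f}:\ X_k\in\cC(J_k),\ \sum_kX_k\preceq I\Big\}.
\]
\end{theorem}
\begin{proof}
A completion gives the feasible point $X_k=\Sigma(J_k)$. Conversely, decompose a feasible point by Lemma~\ref{lem:cone}. Terms with $\psi\perp\cV$ do not contribute, since $f\in\cV$. The remaining terms form an admissible measure on $\Omega$, and Lemma~\ref{lem:complete}(ii) applies.
\end{proof}

Taking complements gives the sharp lower bounds for open intervals. Half-lines give the best enclosure of the distribution function, which for Krylov spaces is the classical extremal problem of Chebyshev, Markov, and Stieltjes.

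\section{The optimal global error}\label{sec:global}
To see which quantity should control the global error, take $z\notin\R$ and $v,v'\in\cV$. Form the residuals $\rho=f-T(z)v$ and $\rho'=f-T(\bar z)v'$. Every completion satisfies the classical identity
\begin{equation}\label{eq:bivar}
\ip{\cR_{\cL'}(z)f}{f}=\ip{v}{f}+\ip{\rho}{v'}+\ip{\cR_{\cL'}(z)\rho}{\rho'}.
\end{equation}
Only the last term depends on the completion. The usual estimate replaces the resolvent by its norm, which allows $\cL'$ to resonate at every energy simultaneously. We keep the resolvent instead, and define
\begin{equation}\label{eq:d}
d_{\cL'}(z)=\min_{v\in\cV}\big\|\,|\cL'-z|^{-1/2}(f-T(z)v)\big\|,\qquad \omega_{\cL'}(z)=d_{\cL'}(z)\,d_{\cL'}(\bar z).
\end{equation}
This agrees with the definition in section~\ref{sec:intro}. In terms of the compression $\Sigma$, the square $d_{\cL'}(z)^2$ is the minimum over $v$ of $\int|\lambda-z|^{-1}\ip{\Sigma(d\lambda)\rho}{\rho}$. It is therefore concave in $\Sigma$, and so is the geometric mean $\omega_{\cL'}(z)$.

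\begin{lemma}\label{lem:upper}
For any $\mu,\nu\in\cM$ there is a completion $\cL'$ such that $|G_\mu(z)-G_\nu(z)|\le2\,\omega_{\cL'}(z)$ for all $z\notin\R$.
\end{lemma}
\begin{proof}
Let $\cL_1$ and $\cL_2$ be completions that give $\mu$ and $\nu$. By Lemma~\ref{lem:complete}(i), the average of their compressions comes from a completion $\cL'$. Use the minimizers for $\cL'$ in~\eqref{eq:bivar}. The first two terms cancel in the difference, and the Cauchy--Schwarz inequality gives
\[
|G_\mu(z)-G_\nu(z)|\le\sum_{k=1}^2\big\||\cL_k-z|^{-1/2}\rho\big\|\,\big\||\cL_k-z|^{-1/2}\rho'\big\|\le2\,d_{\cL'}(z)\,d_{\cL'}(\bar z).\qedhere
\]
\end{proof}

\subsection{Samples of the smoothed measure}
The central fact of this paper is that Lemma~\ref{lem:upper} can be nearly reversed at many energies at once.

\begin{theorem}\label{thm:samples}
Let $\epsilon>0$ and $1\le p\le\infty$, and let $x_1<\dots<x_n$ satisfy $x_{j+1}-x_j\ge\epsilon$. Put $z_j=x_j+i\epsilon$ and $\ell=\log(e+(x_n-x_1)/\epsilon)$. Then
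\begin{equation}\label{eq:samples}
\frac c\ell\,\sup_{\cL'}\big\|(\omega_{\cL'}(z_j))_j\big\|_p\le\sup_{\mu,\nu\in\cM}\big\|(\mu^\epsilon(x_j)-\nu^\epsilon(x_j))_j\big\|_p\le\frac2\pi\,\sup_{\cL'}\big\|(\omega_{\cL'}(z_j))_j\big\|_p,
\end{equation}
where the outer suprema are over all completions.
\end{theorem}
\begin{proof}
The upper bound follows from Lemma~\ref{lem:upper}. For the lower bound, see section~\ref{sec:lower}.
\end{proof}

The idea of the lower bound is as follows. Starting from $\cL'$, we add an energy-dependent absorber that acts only on $\cV^\perp$. Analyticity forces an absorber to shift energies too, and keeping this shift small costs the factor $\ell$. We then let the absorber reflect part of what it receives near each $x_j$, with independent random phases. The resulting measures lie in $\overline{\cM}$, and averaging over the phases isolates a fluctuation of size at least $c\,\omega_{\cL'}(z_j)/\ell$ at each sample point.

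The logarithm in~\eqref{eq:samples} cannot be removed. Take $\cL=\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$, $f=e_1$, $\cV=\operatorname{span}\{f\}$, and the points $x_j=j\epsilon$ in $[0,2]$. Formula~\eqref{eq:schur} gives
\[
\omega_{\cL}(z)=\frac{2}{|1-z^2|\,(|1-z|+|1+z|)},
\]
so $\sum_j\omega_{\cL}(z_j)\ge c\,\epsilon^{-1}\log(1/\epsilon)$ for small $\epsilon$. However, $\sum_j\mu^\epsilon(x_j)\le C/\epsilon$ for every probability measure $\mu$.

\subsection{The Wasserstein error}
We now integrate over the smoothing parameter. Recall that $\cI=\sup_{\cL'}\int_{\C_+}\omega_{\cL'}\,dA$, where $\C_+$ is the upper half-plane.

\begin{theorem}\label{thm:wass}
For every self-adjoint $\cL$, finite-dimensional $\cV\subset\mathcal D(\cL)$, and unit vector $f\in\cV$,
\[
\frac\pi2\,\Delta\le\cI\le C\,\Delta\log^2\!\Big(e+\frac\sigma\Delta\Big),
\]
where the right side is read as zero if $\Delta=0$.
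\end{theorem}
\begin{proof}
If $x$ is not an atom of $\mu$, Fubini's theorem gives $\int_0^\infty\re G_\mu(x+iy)\,dy=\frac\pi2-\pi F_\mu(x)$. Hence
\begin{equation}\label{eq:w1area}
\pi W_1(\mu,\nu)\le\int_{\C_+}|G_\mu-G_\nu|\,dA,
\end{equation}
and the first inequality follows from Lemma~\ref{lem:upper}.

If $\sigma=0$, then $f$ is an eigenvector and $\cI=0$. Otherwise, shift and scale so that $\lambda_0=0$ and $\sigma=1$. For $0<\delta\le1/2$, let
\[
D_\delta=\{x+iy:\ |x|\le1/\delta,\ \delta\le y\le1/\delta\}.
\]
Fix a completion $\cL'$ with spectral measure $\mu'$. The choices $v=0$ and $v=-f/z$ in~\eqref{eq:d} give
\[
\omega_{\cL'}(z)\le\int\frac{d\mu'(\lambda)}{|\lambda-z|},\qquad \omega_{\cL'}(z)\le\frac1{|z|^2}\int\frac{\lambda^2\,d\mu'(\lambda)}{|\lambda-z|}.
\]
Uniformly in $\lambda$, the integral of $|\lambda-z|^{-1}$ over $\{|x|\le1/\delta,\ 0<y<\delta\}$ is at most $C\delta\log(1/\delta)$. The integral of $|z|^{-2}|\lambda-z|^{-1}$ over $\{|z|>1/\delta\}$ is at most $C\delta$. Therefore
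\begin{equation}\label{eq:tail}
\int_{\C_+\setminus D_\delta}\omega_{\cL'}\,dA\le C\delta\log(1/\delta).
\end{equation}

Next, let $z_j=x_j+i\epsilon$ be points spaced at least $\epsilon$ apart. For all real $x$,
\begin{equation}\label{eq:sum}
\sum_j\frac{\epsilon^2}{|x-z_j|^2}\le2\sum_{k\ge0}\frac1{1+k^2}<5.
\end{equation}
Since $G_\mu(z)=\int F_\mu(x)(x-z)^{-2}dx$, it follows that $\epsilon^2\sum_j|G_\mu(z_j)-G_\nu(z_j)|\le5\Delta$ for $\mu,\nu\in\cM$. If the points lie in $D_\delta$, Theorem~\ref{thm:samples} with $p=1$ now yields
\begin{equation}\label{eq:row}
\epsilon^2\sum_j\omega_{\cL'}(z_j)\le C\Delta\log(1/\delta).
\end{equation}
Apply this to the grids $(s+\epsilon\mathbb Z)\cap[-1/\delta,1/\delta]$ and average over $0\le s<\epsilon$. We obtain
\[
\int_{|x|\le1/\delta}\omega_{\cL'}(x+i\epsilon)\,dx\le C\epsilon^{-1}\Delta\log(1/\delta),\qquad\delta\le\epsilon\le1/\delta.
\]
Integrating in $\epsilon$ and adding~\eqref{eq:tail} gives $\cI\le C\Delta\log^2(1/\delta)+C\delta\log(1/\delta)$. Take $\delta=\min(\Delta,1/2)$, or let $\delta\downarrow0$ if $\Delta=0$.
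\end{proof}

\section{Computable error bounds}\label{sec:practice}
We give two upper bounds for $\Delta$. By~\eqref{eq:ritz}, each is an a posteriori error bound for the Ritz measure.

\subsection{A nearly optimal bound}\label{sec:sdp}
Assume $\sigma>0$ and normalize so that $\lambda_0=0$ and $\sigma=1$. Let $\delta\le1/2$ be a power of two. We discretize both $z$ and $\lambda$.

Tile each layer $2^k\le y\le2^{k+1}$ of $D_\delta$ by squares of side $\eta2^k$. Here $\eta$ is a small absolute power of two, fixed in section~\ref{sec:sdpproof}. Let $z_j$ be the centers of the squares and $m_j$ their areas.

Let $\Gamma$ be the least power of two with $\Gamma\ge\|T(0)\|^2\delta^{-11}$. Cover $\R$ by closed intervals $J_k$ with disjoint interiors, as follows. Use intervals of length $\delta$ in $[-4/\delta,4/\delta]$, intervals $\pm[2^l,2^{l+1}]$ from there to $\pm\Gamma$, and two half-lines.

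The variables are matrices $X_k$ and real numbers $s_j^\pm$ and $t_j$. Write
\[
Y_j=\sum_k\Big(\max_{\lambda\in J_k}|\lambda-z_j|^{-1}\Big)X_k,\qquad B(z)=\big[\,f\ \ T(z)\,\big]:\C\oplus\cV\to\cW,
\]
and let $\cI_\delta$ be the value of the semidefinite program
\begin{equation}\label{eq:sdp}
\begin{aligned}
\text{maximize}\quad&\textstyle\sum_jm_jt_j\\
\text{subject to}\quad&X_k\in\cC(J_k),\qquad\textstyle\sum_kX_k\preceq I,\qquad\begin{pmatrix}s_j^+&t_j\\t_j&s_j^-\end{pmatrix}\succeq0,\\
&B(z_j)^*Y_jB(z_j)\succeq s_j^+e_1e_1^*,\qquad B(\bar z_j)^*Y_jB(\bar z_j)\succeq s_j^-e_1e_1^*.
\end{aligned}
\end{equation}
The last line says that $s_j^\pm\le\ip{Y_j\rho}{\rho}$ for every residual $\rho$ at $z_j$ and $\bar z_j$, respectively. The program has $\mathcal O(\delta^{-2}+\log\|T(0)\|)$ blocks, each of order at most $2N$.

\begin{theorem}\label{thm:sdp}
With this normalization, there is an absolute constant $C_1$ such that the number $\beta_\delta=\frac4\pi\cI_\delta+C_1\delta\log(1/\delta)$ satisfies
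\[
W_1(\mu_f,\mu_{\cV})\le\Delta\le\beta_\delta\le C(\Delta+\delta)\log^2(1/\delta).
\]
\end{theorem}
\begin{proof}
See section~\ref{sec:sdpproof}.
\end{proof}

For $\delta$ of order $\Delta$, no method that uses only the truncation can improve on this guarantee by more than a factor of order $\log^2(1/\delta)$.

\subsection{A bound in closed form}
A much cheaper bound asks how well $f$ can be split into approximate eigenvectors from $\cV$. Define
\[
\cJ=\inf\Big\{\int_\R\|(\cL-s)w(s)\|^2ds:\ w\in L^1(\R;\cV),\ \int_\R w(s)\,ds=f\Big\}.
\]
Let $Q(s)=T(s)^*T(s)$, $s\in\R$, be the normal matrix of the rectangular truncation. It is a monic quadratic matrix polynomial. It is positive definite for all real $s$ exactly when $\cV$ contains no eigenvector of $\cL$.

\begin{theorem}\label{thm:closed}
We have $\cI\le\pi^3\cJ$, and hence $W_1(\mu_f,\mu_{\cV})\le\Delta\le2\pi^2\cJ$. If $\cV$ contains no eigenvector of $\cL$, then
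\[
\cJ=\ip{K^{-1}f}{f},\qquad K=\int_\R Q(s)^{-1}ds.
\]
\end{theorem}
\begin{proof}
Take $w$ as in the definition of $\cJ$, with $g(s)=T(s)w(s)$ square integrable. The vector $v(z)=\int w(s)(s-z)^{-1}ds$ lies in $\cV$ and has residual
\[
\rho(z)=f-T(z)v(z)=-\int\frac{g(s)}{s-z}\,ds.
\]
So $\rho$ belongs to the Hardy space $H^2$ of each half-plane, and the two squared norms add up to $4\pi^2\|g\|_{L^2}^2$.

We use the following form of the Fej\'er--Riesz inequality. For $h\in H^2(\C_+)$ and $\lambda\in\R$,
\begin{equation}\label{eq:fr}
\int_{\C_+}\frac{\|h(z)\|^2}{|z-\lambda|}\,dA\le\frac\pi2\int_\R\|h(x)\|^2dx.
\end{equation}
Indeed, $e^{\zeta/2}h(\lambda+e^\zeta)$ lies in the Hardy space of the strip $0<\im\zeta<\pi$. By Plancherel's theorem, $\int_0^\infty\|h(\lambda+te^{i\alpha})\|^2dt$ is thus convex in $\alpha\in[0,\pi]$. Integration in $\alpha$ gives~\eqref{eq:fr}.

Given a completion, apply~\eqref{eq:fr} to $h=M(\lambda)^{1/2}\rho$ in both half-planes and integrate against $\tau$. Since $\int M\,d\tau=I$, we find that $\int_\C d_{\cL'}^2\,dA\le2\pi^3\|g\|_{L^2}^2$. Hence $\cI\le\pi^3\cJ$, and Theorem~\ref{thm:wass} gives the bound on $\Delta$.

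Finally, the choice $w(s)=Q(s)^{-1}K^{-1}f$ gives the value $\ip{K^{-1}f}{f}$. It is optimal because every $w$ with integral $f$ satisfies
\[
\ip{f}{K^{-1}f}=\int\ip{Q^{1/2}w}{Q^{-1/2}K^{-1}f}\,ds\le\|Q^{1/2}w\|_{L^2}\,\ip{K^{-1}f}{f}^{1/2}.\qedhere
\]
\end{proof}

For $\cV=\operatorname{span}\{f\}$ and $\sigma>0$, we have $\cJ=\sigma/\pi$. The measure $\frac12(\delta_{\lambda_0-\sigma}+\delta_{\lambda_0+\sigma})$ lies in $\cM$, at distance $\sigma$ from $\mu_{\cV}$. So the constant $2\pi^2$ cannot be lowered below $\pi$.

The zeros of the polynomial $\det Q$ form the second-order spectrum of $\cL$ relative to $\cV$. Each such zero $\zeta$ satisfies $\dist(\re\zeta,\Lambda(\cL))\le|\im\zeta|$~\cite{LS}. Theorem~\ref{thm:closed} shows that the same numbers also control the ordinary Ritz values.

\begin{corollary}\label{cor:pollution}
Suppose that $\cV$ contains no eigenvector of $\cL$. Let $\zeta_1,\dots,\zeta_N$ be the zeros of $\det Q$ in $\C_+$, counted with multiplicity. For every $1$-Lipschitz function $\phi$,
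\[
\Big|\sum_{k=1}^N\phi(\theta_k)-\tr\big(P_{\cV}\phi(\cL)|_{\cV}\big)\Big|\le2\pi\sum_{k=1}^N\im\zeta_k.
\]
In particular, $\sum_k\dist(\theta_k,\Lambda(\cL))\le2\pi\sum_k\im\zeta_k$.
\end{corollary}
\begin{proof}
Summing Theorem~\ref{thm:closed} over an orthonormal basis of $\cV$ bounds the left side by $2\pi^2\tr K^{-1}$. A monic quadratic matrix polynomial that is positive definite on $\R$ factors as $Q(s)=(s-Z^*)(s-Z)$, with the spectrum of $Z$ in $\C_+$~\cite{GLR}. The eigenvalues of $Z$ are then the $\zeta_k$, and
\[
ZK-KZ^*=\int_\R\big((s-Z)^{-1}-(s-Z^*)^{-1}\big)\,ds=2\pi i\,I.
\]
Multiplying by $K^{-1}$ and taking traces gives $\pi\tr K^{-1}=\sum_k\im\zeta_k$. For the last claim, take $\phi=\dist(\cdot,\Lambda(\cL))$.
\end{proof}

\section{Examples}\label{sec:examples}
The first example shows why the results of section~\ref{sec:global} are needed. The second returns to the balancing act of~\cite{CHT}.

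\subsection{Example 1: Sharp pointwise bounds can be globally pessimistic}\label{sec:ex1}
Let $e_1,\dots,e_N,b$ be orthonormal, and set
\[
\cV=\operatorname{span}\{e_1,\dots,e_N\},\qquad \cL e_j=je_j+\gamma b,\qquad\gamma=1/N,\qquad f=N^{-1/2}\sum_je_j.
\]
For non-integer $x$, the space $\cN_x$ is spanned by $\psi=b+\sum_k\gamma(x-k)^{-1}e_k$. If $0<|x-j|\le\gamma$, the coefficient $t$ of $e_j$ satisfies $|t|\ge1$. For large $N$, the moduli of the coefficients of the other $e_k$ add up to at most $1/2$. Therefore
\[
r(x)^2=\frac{|\ip{f}{\psi}|^2}{\|\psi\|^2}\ge\frac{t^2/(4N)}{3t^2}=\frac1{12N}.
\]
By~\eqref{eq:atom}, every valid enclosure of the graph of $F_{\mu_f}$ has area at least $\int r^2dx\ge1/(6N)$.

The Wasserstein diameter is much smaller, because $b$ cannot resonate with all the $e_j$ at once. Let $\cL'$ be a completion, let $\phi$ be real, bounded, and $1$-Lipschitz, and put $\Phi=\phi(\cL')$. With $I_j=(j-\frac12,j+\frac12)$, we have
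\[
|\ip{\Phi e_j}{e_j}-\phi(j)|\le\ip{|\cL'-j|e_j}{e_j}\le\gamma\|\mathcal E_{\cL'}(I_j)b\|+2\gamma^2.
\]
Also $|\ip{\Phi e_j}{b}|=|\ip{(\Phi-\phi(j))e_j}{b}|\le\gamma$. Since $\Phi$ commutes with $\cL'$,
\[
|j-k|\,|\ip{\Phi e_j}{e_k}|=\gamma\,|\ip{\Phi e_j}{b}-\ip{\Phi b}{e_k}|\le2\gamma^2.
\]
Using $\sum_j\|\mathcal E_{\cL'}(I_j)b\|\le\sqrt N$, we obtain
\[
\Big|\ip{\Phi f}{f}-\int\phi\,d\mu_{\cV}\Big|\le\frac\gamma{\sqrt N}+\gamma^2(6+4\log N).
\]
Thus $\Delta=\mathcal O(N^{-3/2})$, and integrating the sharp pointwise bounds loses a factor of at least $c\sqrt N$.

The closed-form bound loses this factor too. The boundary values of $\rho$ in the proof of Theorem~\ref{thm:closed} are residuals almost everywhere, so $2\pi^2\cJ\ge\int r^2dx$. The bound in Theorem~\ref{thm:sdp} does not have this defect.

\subsection{Example 2: Lattice operators}
Let $\cL$ be a bounded self-adjoint operator on a locally finite graph, with matrix entries only on the diagonal and along edges. Let $f$ be the unit vector at one vertex, and let $\cV$ consist of the functions supported in the ball of radius $R\ge1$ about it. Denote by $p_R(t)$ the squared norm of the part of $e^{-it\cL}f$ outside this ball. For every $t_0>0$,
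\begin{equation}\label{eq:latup}
\Delta\le C\Big(\frac1{t_0}+\|\cL\|^2\int_{-t_0}^{t_0}p_{R-1}(t)\,dt\Big).
\end{equation}
To see this, fix a smooth bump function $\chi$ supported in $[-1,1]$ with $\chi(0)=1$. Define $w$ by
\[
v(t)=\chi(t/t_0)P_{\cV}e^{-it\cL}f=\int e^{-ist}w(s)\,ds.
\]
Plancherel's theorem gives $\cJ\le\frac1{2\pi}\int\|\cL v-iv'\|^2dt$. The commutator $[\cL,P_{\cV}]$ has norm at most $\|\cL\|$ and vanishes on functions supported in the ball of radius $R-1$. Now~\eqref{eq:latup} follows from Theorem~\ref{thm:closed}.

If the entries of $\cL$ are real, there is a bound in the opposite direction. For $z=x+iy\in\C_+$,
\[
\omega_{\cL}(z)=d_{\cL}(z)^2\ge y\,\|(I-P_{\cV})\cR_{\cL}(z)f\|^2.
\]
The integral of the right side over $x$ is $2\pi y\int_0^\infty e^{-2yt}p_R(t)\,dt$. Theorem~\ref{thm:wass} therefore gives
\begin{equation}\label{eq:latlow}
\frac\pi2\int_0^\infty\frac{p_R(t)}{t^2}\,dt\le\cI\le C\Delta\log^2(e+\sigma/\Delta).
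\end{equation}

The attainable resolution is thus tied to the time that the state needs to leave the ball. By the power series of the exponential, $p_{R-1}(t)$ is exponentially small in $R$ for $|t|\le R/(4\|\cL\|)$. So~\eqref{eq:latup} recovers the familiar rate $\Delta=\mathcal O(\|\cL\|/R)$, and it improves on this rate if the state stays in the ball for much longer. Conversely, suppose that $\cL$ is real and that $p_R(t)$ is bounded below for $aR\le t\le2aR$, with a fixed $a>0$. Then~\eqref{eq:latlow} shows that no method using only the truncation can guarantee an error of smaller order than $1/(R\log^2R)$.

\section{Conclusions and limitations}\label{sec:conclusions}
For an arbitrary rectangular truncation with $f\in\cV$, we have found the exact range of each bounded spectral integral. We have also found the optimal error for separated samples of the smoothed measure up to one logarithm, and the optimal Wasserstein error up to a squared logarithm. The square truncation already has optimal worst-case Wasserstein accuracy up to a factor of two. The extra rows of the rectangular truncation are what allow that accuracy to be certified.

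Our lower bounds range over all self-adjoint completions. Further knowledge of $\cL$, such as periodicity outside the computed region or smoothness of the density, can allow smaller errors. We require $\cV\subset\mathcal D(\cL)$, which excludes finite element spaces that lie only in the form domain. We do not know whether the exponent two in Theorem~\ref{thm:wass} is best possible. Finally, the program~\eqref{eq:sdp} has polynomial size but is large, and we have not tested it numerically.

\appendix
\section{Proofs of the lower bound and the computable bound}\label{sec:appendix}

\subsection{The lower bound}\label{sec:lower}
We need a supply of measures in $\overline{\cM}$. The following lemma is one direction of Krein's description of generalized resolvents~\cite{AG}.

\begin{lemma}\label{lem:krein}
Let $\cL'$ be a completion on a finite-dimensional space, and let $P$ be the orthogonal projection onto $\cV^\perp$. Write $\cR=\cR_{\cL'}$ and $u(z)=P\cR(z)f$. Suppose that $X(z)$ is an operator on $\cV^\perp$, analytic in $z\in\C_+$, with positive definite imaginary part. Then
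\begin{equation}\label{eq:krein}
G(z)=\ip{\cR(z)f}{f}-\big\langle(P\cR(z)P+X(z))^{-1}u(z),\,u(\bar z)\big\rangle,\qquad z\in\C_+,
\end{equation}
equals $G_\mu(z)$ for some $\mu\in\overline{\cM}$.
\end{lemma}
\begin{proof}
The imaginary part of $\cL'-z+PX(z)^{-1}P$ is at most $-(\im z)I$. Its inverse $\cR_X(z)$ is therefore analytic, has positive imaginary part, and has norm at most $1/\im z$. By the Woodbury formula, $G(z)=\ip{\cR_X(z)f}{f}$.

The Herglotz representation shows that the compression of $\cR_X(z)$ to $\cW$ is $\int(\lambda-z)^{-1}\Sigma(d\lambda)$, where $\Sigma$ is positive and $\Sigma(\R)\preceq I$. For $v\in\cV$ we have $Pv=0$, so $\cR_X(z)T(z)v=v$ and $\cR_X(z)^*T(\bar z)v=v$. Hence
\[
\int\frac{\Sigma(d\lambda)\,T(z)v}{\lambda-z}=v,\qquad z\notin\R.
\]
Letting $z\to i\infty$ gives $\Sigma(\R)v=v$. Substituting $T(z)v=T(\lambda)v+(\lambda-z)v$, we see that the Cauchy transform of $\Sigma(d\lambda)T(\lambda)v$ vanishes in both half-planes. By Stieltjes inversion, this measure is zero. Thus $\Sigma$ is admissible and $\ip{\Sigma(\R)f}{f}=1$, so Lemma~\ref{lem:complete}(iii) applies.
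\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:samples}]
Fix a completion $\cL'$.

\smallskip\noindent\textbf{Step 1: Reduction to matrices.}
The numbers $d_{\cL'}(z_j)$ and $d_{\cL'}(\bar z_j)$ depend only on the matrices $\int|\lambda-z_j|^{-1}M(\lambda)\,d\tau$. The mean of a bounded function with values in a finite-dimensional space lies in the convex hull of its values on any set of full measure. So there is a finitely supported admissible measure that reproduces these matrices and has total mass $I$. By Lemma~\ref{lem:complete}(i), we may assume that $\cL'$ is a matrix.

We use the notation of Lemma~\ref{lem:krein}. If $\cV^\perp=\{0\}$, then $\omega_{\cL'}=0$ and there is nothing to prove. Otherwise, put $H_j=P|\cL'-z_j|^{-1}P$, which is positive definite on $\cV^\perp$. For a positive definite matrix $A$, the Schur complement formula gives
\[
\min_{v\in\cV}\ip{A(g-v)}{g-v}=\ip{(PA^{-1}P)^{-1}Pg}{Pg}.
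\]
With $A=|\cL'-z_j|=|\cL'-\bar z_j|$, this yields
\begin{equation}\label{eq:schur}
d_{\cL'}(z_j)=\|H_j^{-1/2}u(z_j)\|,\qquad d_{\cL'}(\bar z_j)=\|H_j^{-1/2}u(\bar z_j)\|.
\end{equation}

\smallskip\noindent\textbf{Step 2: The absorber.}
Let $\alpha=1/\ell\in(0,1]$ and $b_j(z)=\epsilon/(z-\bar z_j)$. We construct analytic functions $h_\lambda$ on $\C_+$ such that, for all $\lambda\in\R$, all $z\in\C_+$, and all $j$,
\begin{equation}\label{eq:h}
\im h_\lambda(z)\ge\frac\alpha2\,\frac{|b_j(z)|}{|\lambda-z_j|},\qquad|h_\lambda(z_j)|\le\frac{11}{|\lambda-z_j|}.
\end{equation}
Put $Y=x_n-x_1+\epsilon$. If $|\lambda-x_1|>2Y$, take the constant $h_\lambda=i/|\lambda-x_1|$. Then~\eqref{eq:h} holds because $|b_j|\le1$ and $\frac12\le|\lambda-z_j|/|\lambda-x_1|\le\frac32$.

If $|\lambda-x_1|\le2Y$, take the principal branch in
\[
h_\lambda(z)=\frac i\zeta\Big(\frac\zeta\epsilon\Big)^{\alpha},\qquad\zeta=\epsilon-i(z-\lambda).
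\]
Since $\re\zeta>\epsilon$, we have $\im h_\lambda\ge\sin(\pi\alpha/2)/|\zeta|\ge\alpha/|\zeta|$. Both $|z-\bar z_j|$ and $|\lambda-z_j|$ are at least $\epsilon$, so
\[
|\zeta|\le|z-\bar z_j|+|\lambda-z_j|\le2|z-\bar z_j|\,|\lambda-z_j|/\epsilon.
\]
This gives the first bound in~\eqref{eq:h}. At $z=z_j$ we have $|\lambda-z_j|\le|\zeta|\le4Y$, and $(4Y/\epsilon)^\alpha\le4e<11$. This gives the second.

Define $X_0(z)=Ph_{\cL'}(z)P$, using the functional calculus in $\lambda$. By~\eqref{eq:h},
\begin{equation}\label{eq:absorb}
\im X_0(z)\succeq\tfrac\alpha2\,|b_j(z)|\,H_j\qquad\text{for all }j.
\end{equation}
Moreover, the invertible matrices
\[
A_j=H_j^{-1/2}\big(P\cR(z_j)P+X_0(z_j)\big)H_j^{-1/2}
\]
satisfy $\|A_j\|\le12$, since $|(\lambda-z_j)^{-1}+h_\lambda(z_j)|\le12/|\lambda-z_j|$.

\smallskip\noindent\textbf{Step 3: Reflections.}
Let $U_j$ be contractions on $\cV^\perp$, to be chosen below. For $\xi\in\C^n$ with all $|\xi_j|\le1$, put
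\[
X_\xi(z)=X_0(z)+\frac\alpha{10}\sum_j\xi_j\,b_j(z)^3\,H_j^{1/2}U_jH_j^{1/2}.
\]
By~\eqref{eq:sum}, we have $\sum_j|b_j(z)|^2<5$ on $\C_+$. Together with~\eqref{eq:absorb}, this shows that every non-zero $g\in\cV^\perp$ satisfies
\[
|\ip{(X_\xi-X_0)g}{g}|\le\frac15\sum_j|b_j|^2\,\ip{(\im X_0)g}{g}<\ip{(\im X_0)g}{g}.
\]
So $\im X_\xi$ is positive definite. Lemma~\ref{lem:krein} gives measures $\mu_\xi\in\overline{\cM}$ whose Cauchy transforms $G_\xi$ are given by~\eqref{eq:krein}. For fixed $z$, the function $G_\xi(z)$ is analytic in $\xi$ near the closed polydisc. Differentiating~\eqref{eq:krein}, we find that
\[
\partial_{\xi_j}G_\xi(z_j)\big|_{\xi=0}=\frac\alpha{10}\,b_j(z_j)^3\,\big\langle U_jA_j^{-1}H_j^{-1/2}u(z_j),\ (A_j^*)^{-1}H_j^{-1/2}u(\bar z_j)\big\rangle.
\]
Choose $U_j$ so that the inner product equals the product of the norms of the two vectors it pairs. Since $|b_j(z_j)|=1/2$ and $\|A_j\|\le12$, formula~\eqref{eq:schur} gives
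\begin{equation}\label{eq:deriv}
\Big|\partial_{\xi_j}G_\xi(z_j)\big|_{\xi=0}\Big|\ge\frac{\alpha}{80\cdot144}\,\omega_{\cL'}(z_j).
\end{equation}

\smallskip\noindent\textbf{Step 4: Averaging.}
Let the $\xi_j$ be independent and uniformly distributed on the unit circle. Expanding $G_\xi(z_j)$ in a power series in $\xi$ gives
\[
\mathbb E\Big[\bar\xi_j\big(\mu_\xi^\epsilon(x_j)-\mu_0^\epsilon(x_j)\big)\Big]=\frac1{2\pi i}\,\partial_{\xi_j}G_\xi(z_j)\big|_{\xi=0}.
\]
By~\eqref{eq:deriv}, we have $\mathbb E|\mu_\xi^\epsilon(x_j)-\mu_0^\epsilon(x_j)|\ge c\,\omega_{\cL'}(z_j)/\ell$ for every $j$. Convexity of the norm then gives
\[
\frac c\ell\,\big\|(\omega_{\cL'}(z_j))_j\big\|_p\le\mathbb E\,\big\|(\mu_\xi^\epsilon(x_j)-\mu_0^\epsilon(x_j))_j\big\|_p.
\]
The map $\mu\mapsto\mu^\epsilon(x_j)$ is continuous for $W_1$. The right side is therefore at most the middle term of~\eqref{eq:samples}.
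\end{proof}

\subsection{The semidefinite program}\label{sec:sdpproof}
The proof uses a standard sampling argument for Bergman spaces~\cite{CR}.

\begin{proof}[Proof of Theorem~\ref{thm:sdp}]
Let $g$ be analytic and integrable on $\C_+$. By Cauchy's estimate, $|g-g(z_j)|$ is bounded on the $j$th square by $C\eta$ times the mean of $|g|$ over the disc with center $z_j$ and radius $\frac12\im z_j$. Each point lies in $\mathcal O(\eta^{-2})$ of these discs, and $m_j\le\eta^2(\im z_j)^2$. Hence
\[
\int_{D_\delta}|g|\,dA\le\sum_jm_j|g(z_j)|+C_0\eta\int_{\C_+}|g|\,dA
\]
with an absolute constant $C_0$. We fix $\eta$ so that $C_0\eta\le1/2$.

Take $g=G_\mu-G_\nu$ with $\mu,\nu\in\cM$, and let $\cL'$ be the completion from Lemma~\ref{lem:upper}. The function $g$ is integrable because $\cI$ is finite. By~\eqref{eq:w1area} and~\eqref{eq:tail},
\[
\pi W_1(\mu,\nu)\le\int_{\C_+}|g|\,dA\le4\sum_jm_j\,\omega_{\cL'}(z_j)+C\delta\log(1/\delta).
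\]
Let $\Sigma$ be the compression for $\cL'$. Assign each shared endpoint to one interval, and put $X_k=\Sigma(J_k)$. Then $Y_j\succeq\int|\lambda-z_j|^{-1}\Sigma(d\lambda)$. By Lemma~\ref{lem:cone}, these matrices are feasible in~\eqref{eq:sdp} with
\[
s_j^+=d_{\cL'}(z_j)^2,\qquad s_j^-=d_{\cL'}(\bar z_j)^2,\qquad t_j=\omega_{\cL'}(z_j).
\]
This proves that $\Delta\le\beta_\delta$ for a suitable $C_1$.

For the other inequality, take any feasible point of~\eqref{eq:sdp}. By Lemma~\ref{lem:cone}, the matrices $X_k$ that belong to bounded intervals define an admissible measure $\Sigma$. By Lemma~\ref{lem:complete}, some completion $\cL'$ has compression at least $\Sigma/2$. On each bounded $J_k$, the function $|\lambda-z_j|$ varies by a factor of at most six. On the two half-lines it is at least $\Gamma/2$. Therefore
\[
\ip{Y_j\rho}{\rho}\le12\,\big\||\cL'-z_j|^{-1/2}\rho\big\|^2+2\|\rho\|^2/\Gamma,\qquad\rho\in\cW.
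\]
Let $z$ be $z_j$ or $\bar z_j$, and let $v$ attain the minimum in~\eqref{eq:d}. Then
\[
\delta\,\|\cR_{\cL'}(z)f-v\|^2\le d_{\cL'}(z)^2\le1/\delta,
\]
so $\|v\|\le2/\delta$. Since $\|T(0)\|\ge\sigma=1$, the residual $\rho=f-T(z)v$ has norm at most $C\|T(0)\|\delta^{-2}$. By the choice of $\Gamma$,
\[
s_j^+\le12\,d_{\cL'}(z_j)^2+C\delta^7,\qquad s_j^-\le12\,d_{\cL'}(\bar z_j)^2+C\delta^7,
\]
and hence $t_j\le(s_j^+s_j^-)^{1/2}\le12\,\omega_{\cL'}(z_j)+C\delta^3$.

The centers $z_j$ split into $\mathcal O(\log(1/\delta))$ horizontal families, each spaced at least as widely as its height. Apply~\eqref{eq:row} to each family. Using $m_j\le(\im z_j)^2$ and $\sum_jm_j\le2\delta^{-2}$, we conclude that
\[
\sum_jm_jt_j\le C\Delta\log^2(1/\delta)+C\delta.
\]
This gives the upper bound on $\beta_\delta$.
\end{proof}

\end{document}
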